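# LEARNABILITY OF WEIGHTED GENERALIZED FORMULAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the learning complexity of *weighted generalized formulas*, which are built from a fixed finite set of functions, or basis, by multiplication and by summation over variables. For every finite domain and every basis with algebraic complex values, these formulas are either polynomially learnable with equivalence queries alone, or not polynomially predictable with membership queries unless #P ⊆ FP/poly. The learnable bases are exactly those on the tractable side of the Cai–Chen dichotomy for counting constraint satisfaction. The proof rests on an unconditional elimination theorem: over these bases, and over no others, every definable function agrees on its support with a product of functions of bounded arity.

## 1. Introduction

Quantified variables are a basic obstacle to learning an unknown formula, since they affect the label of every example and appear in none. Much work has gone into determining when this obstacle can be overcome.

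For formulas built from a fixed basis of relations by conjunction and quantification, the answer is known. Dalmau [13] classified the bases on a two-element domain, and Dalmau and Jeavons [14] connected learnability with polymorphisms. Bulatov, Chen and Dalmau [6] classified relatively quantified formulas on all finite domains. Their dichotomy is a sharp one: each class is either learnable from equivalence queries or hard to predict even with membership queries. Idziak et al. [20] extended the algorithm to all bases with few subpowers, and Chen and Valeriote [12], using a theorem of Barto [3], proved cryptographic hardness for the remaining finite bases.

Such a formula only reports whether an assignment has a witness. Often one observes the number of witnesses, or their total weight. This happens for conjunctive queries under bag semantics, for graphical models with hidden variables and, with complex weights, for amplitudes of quantum circuits. Conjunction then becomes multiplication and existential quantification becomes summation. The complexity of *evaluating* these formulas is the subject of the counting dichotomies of Bulatov [5], Dyer and Richerby [15], Cai, Chen and Lu [10], and finally Cai and Chen [8]. To our knowledge the complexity of *learning* them has not been classified. (Labai and Makowsky [23] study a different problem, in which the weights are unknown and the examples are graphs.)

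In this paper we give the classification for every finite basis with algebraic complex values on every finite domain. The dichotomy is as sharp as that of [6], and its negative half needs only a worst-case assumption. Moreover, *a class of weighted formulas can be learned efficiently exactly when it can be evaluated efficiently*. The corresponding statement for ordinary formulas fails: existentially quantified Horn formulas are easy to evaluate and cryptographically hard to learn [13].

Our main tool is a structure theorem for the tractable bases. However many variables are summed out, the resulting function is, on its support, a product of factors that each involve a bounded number of free variables. For nonnegative weights, a factorization into unary factors is due to Cai, Chen and Lu [10]. For complex weights, explicit descriptions by quadratic phases are known on the two-element domain [11] and for a single symmetric binary function [9]. The general algorithm of [8] uses no such description. We prove the factorization by combining a cancellation identity for definable functions with the minimal sets of tame congruence theory [19].

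We state the dividing line in terms of a permutation of a power of the domain. This idea comes from Dyer and Richerby [15], who used it for unweighted bases. The resulting criterion is decidable, but decidability of the Cai–Chen dichotomy is not new: it was established by Liu and Meng [24].

## 2. Preliminaries

2.1. **Formulas.** Throughout, $A$ is a finite nonempty domain and $K\subseteq\mathbb C$ is a fixed number field. We write $[n]=\{1,\dots,n\}$, and $a_T$ for the restriction of a tuple $a$ to a set $T$ of coordinates. A *basis* is a finite set $\Gamma$ of functions $F:A^r\to K$ of various arities. Relations are identified with their indicator functions. The *support* of $f$ is $\operatorname{supp}f=\{a:f(a)\ne0\}$.

**Definition 1.** The set $\Pi\Sigma$-Form$(\Gamma)$ of *weighted generalized formulas* over $\Gamma$ is generated by the following rules.

- **(a)** $F(y_1,\dots,y_r)$ is a formula for every $r$-ary $F\in\Gamma$ and all variables $y_1,\dots,y_r$.
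- **(b)** If $\Phi$ and $\Psi$ are formulas, so is $\Phi\cdot\Psi$.
- **(c)** If $\Phi$ is a formula, so is $\sum_y\Phi$.
- **(d)** If $\Phi$ is a formula, so is $\prod_y\Phi$.

Here $y$ ranges over $A$. Omitting **(d)** gives the class $\Sigma$-Form$(\Gamma)$. Letting each quantifier range over a subset of $A$ gives the *relatively quantified* classes $\Pi\Sigma_{\rm r}$-Form$(\Gamma)$ and $\Sigma_{\rm r}$-Form$(\Gamma)$.

A formula defines a function of any list of variables that includes its free variables. The problem #CSP$(\Gamma)$ is to evaluate a given $\Sigma$-formula without free variables.

**Definition 2.** Let $R\subseteq X_1\times\dots\times X_n$ and let $W$ be an abelian group. A map $h:R\to W$ has *degree at most $D$* if it is a sum of maps $R\to W$, each depending on at most $D$ coordinates. The *degree* of $f:A^n\to\mathbb C$ is that of its restriction $\operatorname{supp}f\to\mathbb C^*$, where the group is written multiplicatively.

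**Example 1.** Let $A=\{0,1\}$, and let $\Gamma$ consist of the relation $x\oplus y=z$ and the function $y\mapsto\zeta^y$. A $\Sigma$-formula defines $f(x)=\zeta^{x_1\oplus\dots\oplus x_n}$. If $\zeta=\sqrt{-1}$, then
$$f(x)=\prod_j\zeta^{x_j}\prod_{j<l}(-1)^{x_jx_l},$$
so $f$ has degree at most 2. If $\zeta$ is a primitive cube root of unity, then $f$ has degree $n$. In the second case, products of such functions compute sums of parities modulo 3, which form a candidate weak pseudorandom function [4].

2.2. **Learning Preliminaries.** Fix an algebraic integer $\theta$ with $K=\mathbb Q(\theta)$. Elements of $K$ are encoded by their rational coordinates in the power basis. The *height* $\operatorname{ht}(v)$ is the largest bit length of a numerator or denominator of a coordinate of $v$.

We use the function-valued forms of two standard models. In *exact learning with equivalence queries* [1], the learner knows the arity $n$ of the target $f$ and proposes circuits $H$. The oracle either confirms that $H=f$ or returns a counterexample $(a,f(a))$ with $H(a)\ne f(a)$. The queries are improper, since $H$ need not be a formula. The running time must be polynomial in $n$, the size of the target formula and the length of the longest counterexample.

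In *prediction with membership queries* [2], the learner may ask for values $f(a)$ and for labelled examples drawn from an unknown distribution. It then receives an unlabelled example from that distribution. Without further oracle calls, it must output the value of $f$ there with probability at least $1-\epsilon$. Its time must be polynomial in $n$, $1/\epsilon$ and a given bound on the size of the target.

The values of a $\Sigma$-formula have height polynomial in its size. For these formulas, learnability in the first model therefore implies predictability in the second, by the usual simulation [1].

2.3. **Polymorphisms.** An operation is a *polymorphism* of a relation if the relation is closed under applying it coordinatewise. A *Mal'tsev operation* is a ternary operation $m$ with $m(a,a,b)=m(b,a,a)=b$. By a *Mal'tsev algebra* we mean a finite set with one such operation. In a Mal'tsev algebra, every reflexive binary relation preserved by $m$ is a congruence. A *polynomial* of the algebra is an operation built from $m$, variables and constants. On a subalgebra of a product, polynomials act coordinatewise, so they induce polynomials on every projection.

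A *loop* is a set with a binary operation that has a neutral element $o$ and whose left and right translations are bijective. A homomorphic image of a finite loop is a loop, and the fibres of the homomorphism all have the same size. For a prime $p$, a *$p$-loop* is a centrally nilpotent loop whose order is a power of $p$. Finite products and homomorphic images of $p$-loops are $p$-loops.

A $p$-loop is an iterated central extension by groups of order $p$. Its elements can therefore be written as strings of *digits* $x^{(1)},\dots,x^{(t)}\in\mathbb F_p$, with $o$ the zero string, so that
$$(x\cdot y)^{(i)}=x^{(i)}+y^{(i)}+\psi_i\big(x^{(<i)},y^{(<i)}\big),\qquad \psi_i(\,\cdot\,,0)=0. \tag{1}$$

Call a subset $U$ of a Mal'tsev algebra *primary* if either $|U|=2$, or some binary polynomial makes $U$ a $p$-loop for some prime $p$.

**Theorem 1** ([19])**.** *Let $\delta<\gamma$ be congruences of a Mal'tsev algebra with no congruence strictly between them, and let $(a,c)\in\gamma\setminus\delta$. Then some unary polynomial $\iota$ with primary image satisfies $(\iota(a),\iota(c))\notin\delta$.*

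This combines the following results of [19]. One can take the image to be a $(\delta,\gamma)$-minimal set (Theorems 2.8 and 2.11). It has type 2, 3 or 4 and an empty tail (Theorem 8.5). In types 3 and 4 it has two elements (Lemma 4.17). In type 2 the induced algebra is Mal'tsev, nilpotent and of prime power order (Theorem 4.31, Lemma 4.36, Theorem 13.9). Fixing the middle argument of its Mal'tsev operation then gives a nilpotent loop [16, Chapter 7].

## 3. Main Result

For $f:A^n\to\mathbb C$ and $X_1,\dots,X_n\in A^q$, put
$$f^{\otimes}(X_1,\dots,X_n)=\prod_{t=1}^q f\big(X_1[t],\dots,X_n[t]\big).$$
We say that $f$ is *invariant* under a permutation $\pi$ of $A^q$ if $f^\otimes(\pi X_1,\dots,\pi X_n)=f^\otimes(X_1,\dots,X_n)$ for all $X_1,\dots,X_n$. Inside a tuple, $a^N$ stands for $N$ copies of $a$.

**Definition 3.** Let $N\ge1$. A *Mal'tsev permutation* with parameter $N$ is a permutation $\pi$ of $A^{2N+3}$ such that, for all $a,b\in A$,
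$$\begin{aligned}\pi(a,a,b,a^N,b^N)&=(a,a,b,a^N,b^N),\\ \pi(b,a,a,b^N,a^N)&=(b,a,a,a^N,b^N).\end{aligned} \tag{2}$$
It is *conservative* if $X$ and $\pi X$ always have the same set of entries. A basis *has* a Mal'tsev permutation if all its members are invariant under a common one.

**Example 2.** If $A$ is a group, then $\pi(x,y,z,u,v)=(x,y,z,ux^{-1}y,vy^{-1}x)$ is a Mal'tsev permutation with parameter 1. Every linear character of a subgroup of $A^n$, extended by zero, is invariant under it.

**Theorem 2.** *Let $\Gamma$ be a basis on a finite domain. If $\Gamma$ has a Mal'tsev permutation, then $\Pi\Sigma$-Form$(\Gamma)$ is polynomially exactly learnable with equivalence queries. Otherwise $\Sigma$-Form$(\Gamma)$ is not polynomially predictable with membership queries, unless #P ⊆ FP/poly.*

We shall see that it suffices to try one parameter $N$, namely the number of roots of unity in $K$. The positive half of Theorem 2 comes from the following elimination theorem, which involves no complexity assumption.

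**Theorem 3.** *If $\Gamma$ has a Mal'tsev permutation, there is a constant $D$ such that every function $f:A^n\to K$ defined in $\Pi\Sigma$-Form$(\Gamma)$ satisfies*
$$f(a)=\prod_{T\subseteq[n],\ |T|\le D}g_T(a_T)\qquad\text{for all }a\in\operatorname{supp}f,$$
*for suitable functions $g_T:A^T\to\mathbb C^*$. Otherwise $\Sigma$-Form$(\Gamma)$ defines functions of arbitrarily large degree.*

We also obtain the weighted counterpart of the main theorem of [6], and the equivalence of learning and evaluation.

**Corollary 1.** *If $\Gamma$ has a conservative Mal'tsev permutation, then $\Pi\Sigma_{\rm r}$-Form$(\Gamma)$ is polynomially exactly learnable with equivalence queries. Otherwise $\Sigma_{\rm r}$-Form$(\Gamma)$ is not polynomially predictable with membership queries, unless #P ⊆ FP/poly.*

**Corollary 2.** *Assume that #P ⊄ FP/poly. In either model, $\Sigma$-Form$(\Gamma)$ is polynomially learnable if and only if #CSP$(\Gamma)$ is solvable in polynomial time.*

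Section 4 proves the positive halves of Theorems 2 and 3. The negative halves and the corollaries are proved in the appendix.

## 4. Positive Learnability Results

Fix a Mal'tsev permutation $\pi$ of $\Gamma$ with parameter $N$. In this section "invariant" means invariant under $\pi$.

We first show that invariant functions satisfy a cancellation identity on certain cubes. Next we write every definable function as a product of unary factors, at the price of adding hidden coordinates. The third subsection uses the cancellation identity to remove those coordinates. The fourth gives the learning algorithm.

### 4.1. Invariant functions.

Let $m(x,y,z)$ be the last entry of $\pi(x,y,z,x^N,z^N)$. By (2), $m$ is a Mal'tsev operation. Call a map $\chi$ *multiplicative* if $\chi(0)=0$, $\chi(1)=1$ and $\chi(st)=\chi(s)\chi(t)$. We write $f^{-1}$ for the pointwise inverse of $f$, with $0^{-1}=0$.

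**Lemma 1.**

1. *Constants, equality and singletons are invariant. Invariance is preserved by products, by adding, permuting and identifying variables, and by summing over or fixing a variable. In particular, every function defined in $\Pi\Sigma$-Form$(\Gamma)$ is invariant.*
2. *If $f$ is invariant and $\chi$ is multiplicative, then $\chi\circ f$ is invariant. This applies to the conjugate of $f$, to $|f|$, to $f^{-1}$ and to $\operatorname{supp}f$.*
3. *Let $f(u,v)$ be invariant and, on its support, depend only on $u$. Then the induced function of $u$, extended by zero, is invariant.*
4. *The support of an invariant function is preserved by $m$.*

**Proof.** The map $\pi$ is bijective and fixes the constant tuples. Moreover $(fg)^\otimes=f^\otimes g^\otimes$, $(\sum_yf)^\otimes=\sum_Yf^\otimes$ and $(\chi\circ f)^\otimes=\chi\circ f^\otimes$. This gives 1 and 2; a variable is fixed by multiplying by a singleton and summing.

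For 3, let $g$ be the induced function. If $g^\otimes(U)\ne0$, choose $V$ with $f^\otimes(U,V)\neq0$. Then $g^\otimes(U)=f^\otimes(U,V)=f^\otimes(\pi U,\pi V)=g^\otimes(\pi U)$. The same argument with $\pi^{-1}$ covers the case $g^\otimes(\pi U)\ne0$.

For 4, let $x,y,z\in\operatorname{supp}f$ and $X_i=(x_i,y_i,z_i,x_i^N,z_i^N)$. Then $f^\otimes(\pi X)=f^\otimes(X)\ne0$, and the last factor of $f^\otimes(\pi X)$ is $f(m(x,y,z))$. ■

Splitting the variables of $f$ into two blocks turns it into a matrix $f(u,v)$. Take rows $u_0,u_1$ and columns $v_0,v_1$, and put $f_{ij}=f(u_i,v_j)$. Use the first line of (2) on the row variables and the second on the column variables, taking $a$ from $u_0$ or $v_0$ and $b$ from $u_1$ or $v_1$. Invariance gives
$$f_{01}f_{00}f_{10}\,(f_{01}f_{10})^N=f_{01}f_{00}f_{10}\,(f_{00}f_{11})^N. \tag{3}$$
This yields the orthogonality property that underlies [8].

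**Lemma 2.** *Any two rows of an invariant matrix $f(u,v)$ are linearly dependent or orthogonal. The relation $\Omega_f$, consisting of the pairs of nonzero linearly dependent rows, is preserved by $m$.*

**Proof.** The Gram matrix $G(u,u')=\sum_vf(u,v)\overline{f(u',v)}$ is invariant. If $G(u,u')\ne0$, then (3) for $G$ gives $|G(u,u')|^2=G(u,u)G(u',u')$. This is equality in the Cauchy–Schwarz inequality, so the rows are dependent. Hence $\Omega_f=\operatorname{supp}G$, and Lemma 1(4) applies. ■

The *alternating product* of $f$ over a family $(x^\omega)_{\omega\in\{0,1\}^E}$ of points of its support is $\prod_\omega f(x^\omega)^{(-1)^{|\omega|}}$, where $|\omega|$ is the number of ones in $\omega$. Alternating sums are defined in the same way.

**Lemma 3.** *Let $f(x,y,z)$ be an invariant function of three blocks of variables. Its alternating product over any box $\{x_0,x_1\}\times\{y_0,y_1\}\times\{z_0,z_1\}\subseteq\operatorname{supp}f$ is 1.*

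**Proof.** Enlarge the box to $X\times Y\times Z\subseteq\operatorname{supp}f$, where
$$\begin{aligned}Z&=\{z: f(x_i,y_j,z)\ne0\text{ for all }i,j\},\\ Y&=\{y: f(x_i,y,z)\ne0\text{ for all }i\text{ and all }z\in Z\},\\ X&=\{x: f(x,y,z)\ne0\text{ for all }y\in Y,\ z\in Z\}.\end{aligned}$$
These sets are invariant by Lemma 1. On $X\times Y\times Z$, let $c(x,y,z)$ be the alternating product of $f$ over $\{x_0,x\}\times\{y_0,y\}\times\{z_0,z\}$, and let $c=0$ elsewhere. Then $c$ is invariant. On its support it equals 1 whenever $x=x_0$, $y=y_0$ or $z=z_0$.

Fix $x\in X$. For $y\in Y$, apply Lemma 2 to the rows $c(x,y,\cdot)$ and $c(x_0,y_0,\cdot)$. The first is either identically 1 on $Z$ or has sum 0, and the former holds for $y=y_0$. Thus $\sum_{y,z}c(x,y,z)\ge|Z|>0$.

Now apply Lemma 2 to the rows $c(x,\cdot,\cdot)$ and $c(x_0,\cdot,\cdot)$. They are not orthogonal, so $c(x,\cdot,\cdot)$ is constant on $Y\times Z$. Its value there is 1. ■

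Let $E$ be the set of subsets of $[n]$ with one or two elements. A *cube* in a set $R\subseteq X_1\times\dots\times X_n$ is a family $(x^\omega)_{\omega\in\{0,1\}^E}$ of points of $R$ such that, for each $T\in E$, flipping the bit $\omega_T$ does not change $x^\omega_T$. Maps that act coordinatewise send cubes to cubes.

**Lemma 4.** *The alternating product of an invariant function of arity $n\geq 1$ over any cube in its support is 1.*

**Proof.** For an invariant function $g$ of $n$ blocks of variables and $T\in E$, put
$$(\partial_Tg)(x,x')=g(x)\,g^{-1}(x')\,[x_T=x'_T],$$
where the bracket is 1 if the condition holds and 0 otherwise. This is an invariant function of the $n$ blocks $(x_i,x'_i)$. Apply all the $\partial_T$ in succession. The support of the result is the set of cubes in $\operatorname{supp}g$, and its value is the alternating product. Constant cubes give the value 1, so it suffices to show that the result is constant on its support.

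For $0\le j<i\le n$, say that $g$ has *level* $(i,j)$ if the following hold.

- On its support, $g$ depends only on the first $i$ blocks. Write $\tilde g(u,a)$ for the induced function, where $a$ is block $i$.
- Whenever $\tilde g(u,a)$ and $\tilde g(u,b)$ are nonzero, their quotient is a function $\Delta(u_{\le j},a,b)$ of $a$, $b$ and the first $j$ blocks of $u$.

Extended by zero, $\tilde g$ and $\Delta$ are invariant by Lemma 1(3). Every $g$ has level $(n,n-1)$. Suppose that $g$ has level $(i,j)$.

*Case 1: $j\ge1$.* We claim that $\partial_{\{i,j\}}g$ has level $(i,j-1)$. It depends only on the first $i$ blocks. Its quotients have the form
$$\Delta(v,c,a,b)\big/\Delta(v',c,a,b),$$
where $v,v'$ are the first $j-1$ blocks of the two copies and $c$ is their common $j$th block. Suppose that $c$ and $c'$ both occur with the same $v,v',a,b$. Then the box $\{v,v'\}\times\{c,c'\}\times\{(a,b),(a,a)\}$ lies in $\operatorname{supp}\Delta$. On the face $(a,a)$ we have $\Delta=1$. By Lemma 3, the displayed quotient is the same for $c$ and $c'$, as claimed.

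*Case 2: $j=0$.* The quotients of $\partial_{\{i\}}g$ are $\Delta(a,b)/\Delta(a,b)=1$. So, on its support, this function depends only on the first $i-1$ blocks. It has level $(i-1,i-2)$ if $i>1$, and is constant on its support if $i=1$.

Taking the members of $E$ in the order $\{n,n-1\},\dots,\{n,1\},\{n\},\{n-1,n-2\},\dots,\{1\}$ completes the proof. ■

### 4.2. Lifts.

Let $S$ be a subalgebra of a product $B_1\times\dots\times B_\ell$ of Mal'tsev algebras. We call the first $n$ coordinates *visible* and the others *hidden*. We write $\bar s$ for the visible part of $s$, and $\bar U=\{\bar s:s\in U\}$.

A *$b$-lift* of $f:A^n\to K$ consists of such an $S$ and maps $\varphi_k:B_k\to K^*$, where all $|B_k|\le b$, the visible factors are $(A,m)$, and
$$\bar S=\operatorname{supp}f,\qquad f(\bar s)=\prod_{k=1}^\ell\varphi_k(s_k)\quad\text{for all }s\in S.$$
The next lemma records, as hidden coordinates, the row classes used by the evaluation algorithm of [8].

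**Lemma 5.** *Let $r\ge2$ bound the arities in $\Gamma$, and let $b=|A|^r$. Every function defined in $\Pi\Sigma$-Form$(\Gamma)$ has a $b$-lift.*

**Proof.** We use induction on the formula. The zero function has the empty lift. For an atom, add to its support one hidden coordinate holding the tuple of its arguments.

For a product, take all tuples $(a,s,s')$ such that $(a,s)$ and $(a,s')$ belong to the two lifts, and multiply the factors. To fix a variable to $c$, keep the tuples with $c$ in that coordinate and make the coordinate hidden. This gives a subalgebra because $m(c,c,c)=c$. These two constructions also handle $\prod_y$.

Finally, let $f'(u)=\sum_yf(u,y)$, and let $S$ be a lift of $f$. By Lemma 2, $\Omega_f$ is a congruence on the algebra of indices of nonzero rows. Rows in distinct classes are orthogonal vectors of $\mathbb C^A$, so the quotient algebra $J$ has at most $|A|$ elements.

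Keep the tuples $s\in S$ whose visible part $(u,y)$ satisfies $f'(u)\ne0$. They form a subalgebra by Lemma 1(4). Append the hidden coordinate $(u/\Omega_f,y)\in J\times A$, and make $y$ hidden. The visible projection is now $\operatorname{supp}f'$. The nonzero ratio $f'(u)/f(u,y)$ is unchanged when a row is rescaled, so it is a function of the new coordinate. Take it as the new factor.

In all cases, factors are set to 1 on arguments that do not occur. ■

A lift alone does not bound the degree, since both functions in Example 1 have 2-lifts. The following theorem shows that a lift and the cube identity together do.

**Theorem 4.** *Let $W$ be $\mathbb Q$ or $\mathbb Z/p^e$ with $p$ prime, and let $b\ge1$. There is a constant $D=D(b,W)$ with the following property. Let $S\le B_1\times\dots\times B_\ell$, where the $B_k$ are Mal'tsev algebras of size at most $b$. Suppose that $h:\bar S\to W$ satisfies:*

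- **(H1)** *there are maps $\varphi_k:B_k\to W$ with $h(\bar s)=\sum_k\varphi_k(s_k)$ for all $s\in S$;*
- **(H2)** *the alternating sum of $h$ over every cube in $\bar S$ is 0.*

*Then $h$ has degree at most $D$.*

**Proof** (of Theorem 3, first half, from Theorem 4)**.** Take a $b$-lift of $f$. The values of its factors generate a finitely generated subgroup of $K^*$. Write this group as a product of copies of $\mathbb Z$ and of groups $\mathbb Z/p^e$. Each $p^e$ divides the number of roots of unity in $K$.

On $\operatorname{supp}f$, every component of $f$ satisfies (H1), and it satisfies (H2) by Lemma 4. Regard the integer components as rational-valued. By Theorem 4, all components have degree bounded in terms of $b$ and $K$. Choose a logarithm of each free generator, so that its rational powers are defined. Multiplying the components together gives the required factorization. ■

### 4.3. Hidden coordinates can be eliminated.

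We now prove Theorem 4. We may assume that $S$ is nonempty and projects onto every $B_k$. A polynomial of $S$ and the polynomials it induces on $\bar S$ and on the $B_k$ are denoted by the same letter. For maps into a ring, the degree of a product is at most the sum of the degrees.

Call a unary polynomial of $S$ *$r$-primary* if it has the form
$$\rho(s)=\lambda\big(\iota_1(s),\dots,\iota_r(s)\big),$$
where $\lambda$ is a polynomial and each $\iota_j$ is a unary polynomial with image contained in a primary set $U_j\subseteq S$. We shall find, for each coordinate, such a polynomial that fixes it, with $r$ bounded. We then show that $h\circ\rho$ has bounded degree, and recover $h$ from these compositions.

The first step is a covering statement of the kind studied in the localization theory of Kearnes and Szendrei (see [22]).

**Lemma 6.** *For every $k$ there is an $r$-primary polynomial, with $r\le b^b$, that induces the identity on $B_k$.*

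**Proof.** Let $\Lambda$ be the set of maps induced on $B_k$ by $r$-primary polynomials, for all $r\ge0$. Of two $\iota_j$ inducing the same map on $B_k$, only one is needed. So every member of $\Lambda$ is obtained with $r\le b^b$. The set $\Lambda$ contains the constants. It is closed under pointwise application of polynomials of $B_k$, and under precomposition with unary polynomials.

*Claim. Any distinct $a,c\in B_k$ are both fixed by some $\sigma\in\Lambda$.*

The relation $\alpha=\{(\sigma(a),\sigma(c)):\sigma\in\Lambda\}$ is reflexive and preserved by $m$, so it is a congruence. It is contained in the congruence $\gamma$ generated by $(a,c)$. If $\alpha\ne\gamma$, choose $\delta$ maximal with $\alpha\le\delta<\gamma$; then $(a,c)\notin\delta$. Apply Theorem 1 to the inverse images of $\delta$ and $\gamma$ in $S$. It gives $\iota\in\Lambda$ with $(\iota(a),\iota(c))\notin\delta$, contrary to $\alpha\le\delta$. Hence $(a,c)\in\alpha$, which proves the claim.

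Choose $\eta\in\Lambda$ with as many fixed points as possible. Replacing it by a power, assume that $\eta\circ\eta=\eta$. Suppose that $\eta(a)=c\ne a$, and take $\sigma$ from the claim. The map
$$x\mapsto m\Big(\sigma\big(m(x,\eta(x),c)\big),\ c,\ \eta(x)\Big)$$
belongs to $\Lambda$. It fixes $a$ and every fixed point of $\eta$, a contradiction. So $\eta$ is the identity. ■

For $p$-loops and values modulo $p^e$, condition (H1) suffices.

**Lemma 7.** *Let $Y\subseteq C_1\times\dots\times C_\ell$, with all $|C_k|\le t$, be a $p$-loop whose operation acts coordinatewise. If $g:\bar Y\to\mathbb Z/p^e$ satisfies $g(\bar y)=\sum_k\varphi_k(y_k)$ on $Y$, then the degree of $g$ is bounded in terms of $t$ and $p^e$.*

**Proof.** The projection of $Y$ onto each coordinate is a $p$-loop. Write its elements as strings of $t$ digits satisfying (1), padding with zeros if necessary. Put $\kappa=2tp$. Any $\mathbb F_p$-valued function of at most $2t$ digits is a polynomial over $\mathbb F_p$ of total degree at most $\kappa$. Applying it to maps of degree at most $d$ therefore gives a map of degree at most $\kappa d$.

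For $\tau=0,\dots,t$ we construct $\sigma_\tau:\bar Y\to Y$ such that:

- each visible coordinate of $\sigma_\tau(x)$ agrees with that of $x$ in its first $\tau$ digits;
- each digit of each coordinate of $\sigma_\tau$ has degree at most $\kappa^{t\tau}$ as a map $\bar Y\to\mathbb F_p$.

Let $\sigma_0$ be constantly $o$. Suppose that $\sigma_{\tau-1}$ is given, and put $d=\kappa^{t(\tau-1)}$. Let $Y_\tau$ consist of the elements of $Y$ whose visible coordinates have their first $\tau-1$ digits equal to zero. For $y$ in $Y$ or $\bar Y$, let $\operatorname{dig}(y)\in\mathbb F_p^n$ list the $\tau$th digits of the visible coordinates. By (1), right multiplication by $v\in Y_\tau$ preserves the earlier visible digits and adds $\operatorname{dig}(v)$ to $\operatorname{dig}$. In particular $V=\operatorname{dig}(Y_\tau)$ is a subspace.

Given $x\in\bar Y$, choose $v\in Y$ so that $\sigma_{\tau-1}(x)\cdot v$ has visible part $x$. Reading (1) digit by digit shows that $v\in Y_\tau$. Thus, for a fixed basis $w_1,\dots,w_u$ of $V$,
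$$\operatorname{dig}(x)-\operatorname{dig}(\sigma_{\tau-1}(x))=\sum_jc_j(x)\,w_j.$$
Each $c_j$ is a linear form in the left side, so it has degree at most $d$. Choose $v_j(x)\in Y_\tau$, depending only on $j$ and $c_j(x)$, with $\operatorname{dig}(v_j(x))=c_j(x)w_j$. Its digits have degree at most $\kappa d$. Set
$$s_0=\sigma_{\tau-1},\qquad s_j=s_{j-1}\cdot v_j,\qquad\sigma_\tau=s_u.$$
Then $\sigma_\tau$ has the first required property. In each coordinate, (1) gives
$$s_j^{(i)}=s_0^{(i)}+\sum_{l\le j}\Big(v_l^{(i)}+\psi_i\big(s_{l-1}^{(<i)},v_l^{(<i)}\big)\Big).$$
By induction on $i$, simultaneously for all $j$, this has degree at most $\kappa^id$. Since $i\le t$, the second property follows.

The visible part of $\sigma_t(x)$ is $x$, so $g(x)=\sum_{k,a}\varphi_k(a)\,[\sigma_t(x)_k=a]$. Each bracket has degree at most $\kappa^{t^2+1}$ modulo $p$. Lift its summands to integer-valued maps and raise their sum to the power $p^{e-1}$. An integer congruent to 0 or 1 modulo $p$ thereby becomes congruent to 0 or 1, respectively, modulo $p^e$. Hence $g$ has degree at most $p^{e-1}\kappa^{t^2+1}$. ■

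Condition (H2) takes care of the other primes.

**Lemma 8.** *If $h$ satisfies (H1) and (H2) and $\rho$ is $r$-primary, then the degree of $h\circ\rho$ is bounded in terms of $b$, $r$ and $W$.*

**Proof.** Write $\rho=\lambda(\iota_1,\dots,\iota_r)$ as above. View $U=U_1\times\dots\times U_r$ as a subset of $B_1^r\times\dots\times B_\ell^r$, and let $g=h\circ\lambda$ on $\bar U$. As $\lambda$ acts coordinatewise, $g$ satisfies (H1) and (H2) with $U$ in place of $S$. As the $\iota_j$ act coordinatewise, it suffices to bound the degree of $g$.

Group the factors as $U=P\times Y\times Z$. Here $P$ collects the two-element sets, $Y$ the remaining $p$-loops, and $Z$ the loops for other primes. If $W=\mathbb Q$, all the loops outside $P$ go into $Z$ and $Y$ is trivial. In either case $|Z|$ is invertible in $W$.

A point of $\bar P$ is identified by at most $r$ visible coordinates. At the cost of adding $r$ to the degree, we may therefore fix this point and regard $g$ as a function $g(y,z)$ on $\bar Y\times\bar Z$. By Lemma 7, all slices $g(\cdot,z)$ have degree at most some $D_0=D_0(b,r,W)$. For $W=\mathbb Q$ the slices are constants.

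For $T\in E$, let $N_T=\{u\in\bar Z:u_T=o_T\}$. Its size divides $|Z|$, so we can define an averaging operator by
$$(\mathsf A_Tg)(y,z)=\frac1{|N_T|}\sum_{u\in N_T}g(y,z\cdot u).$$
As $u$ runs through $N_T$, the product $z\cdot u$ runs once through the points of $\bar Z$ that agree with $z$ on $T$. So $\mathsf A_Tg$ depends on $z$ only through $z_T$.

List $E$ as $T_1,\dots,T_w$. The value of $(1-\mathsf A_{T_1})\cdots(1-\mathsf A_{T_w})g$ at $(y,z)$ is the average, over $u_j\in N_{T_j}$, of the alternating sum of $g$ over the points
$$\big(y,\ (\cdots(z\cdot u_1^{\omega_1})\cdots)\cdot u_w^{\omega_w}\big),\qquad\omega\in\{0,1\}^w,$$
where $u^0=o$ and $u^1=u$. These points form a cube, since $u_j$ agrees with $o$ on $T_j$. By (H2) the value is 0. Telescoping gives
$$g=\sum_{j=1}^w\mathsf A_{T_j}(1-\mathsf A_{T_{j+1}})\cdots(1-\mathsf A_{T_w})\,g.$$
The $j$th term depends on $z$ only through $z_{T_j}$. For each value of $z_{T_j}$, it is a linear combination of slices of $g$. Thus every term has degree at most $D_0+2$. ■

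**Proof** (of Theorem 4)**.** Let $\rho_k$ be the polynomial given by Lemma 6 for coordinate $k$. Define
$$h_0=h,\qquad h_k=h_{k-1}-h_{k-1}\circ\rho_k\quad(1\le k\le\ell).$$
Conditions (H1) and (H2) are preserved by differences and by precomposition with unary polynomials. So every $h_k$ satisfies them.

Step $k$ replaces each summand $\varphi_j$ in (H1) by $\varphi_j-\varphi_j\circ\rho_k$. This makes the $k$th summand zero and keeps zero summands zero. Consequently $h_\ell=0$, and
$$h=\sum_{k=1}^\ell h_{k-1}\circ\rho_k.$$
By Lemma 8, the degree of each term is bounded in terms of $b$ and $W$. The same bound holds for their sum. ■

### 4.4. Functions of bounded degree with Mal'tsev support are polynomially learnable.

**Theorem 5.** *Fix $A$, $K$, $D$ and a Mal'tsev operation $m$ on $A$. The functions $f:A^n\to K$ of degree at most $D$ whose support is preserved by $m$ are exactly learnable with equivalence queries, in time polynomial in $n$ and the length of the longest counterexample.*

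**Proof.** We combine the Mal'tsev form of the signature algorithm [6, 20] with the learning of an integer lattice [18]. Let $R=\operatorname{supp}f$. The learner keeps a set Ex of labelled examples from $R$, a base point in $R$, a table Wit and an integer $L$. An entry of Wit with key $(i,c,d)$ is a pair $u,v\in R$ that agree before coordinate $i$ and have $u_i=c$, $v_i=d$.

The hypothesis $H$ is zero while Ex is empty. Afterwards it processes an input $a$ in three phases, and outputs 0 if any phase fails.

*Phase 1: support.* Start with $z$ equal to the base point. For $i=1,\dots,n$, if $z_i\ne a_i$, look up the pair $(u,v)$ with key $(i,z_i,a_i)$ and replace $z$ by $m(z,u,v)$. The phase fails if the key is absent. Each replacement keeps $z$ in $R$, preserves the coordinates before $i$ and corrects coordinate $i$. Success therefore implies $a\in R$.

*Phase 2: exponents.* Let $\operatorname{vec}(a)$ be the vector of all brackets $[a_T=c]$, for $|T|\le D$ and $c\in A^T$. It has length $M=O(n^D)$. Find, in polynomial time [21], integers $c_j$ with $\operatorname{vec}(a)=\sum_jc_j\operatorname{vec}(a^j)$, where the $a^j$ are the points of Ex. The phase fails if there are none. If it succeeds, then since $f$ has degree at most $D$,
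$$f(a)=\prod_jf(a^j)^{c_j}. \tag{4}$$

*Phase 3: value.* The exponents in (4) can be exponentially large, so we use modular arithmetic. Let $d\ge1$ be the least common denominator of the coordinates of all $f(a^j)^{\pm1}$, and put $Q=(d+1)^{2L+1}$. As $d$ is coprime to $Q$, we can evaluate (4) in $\mathbb Z[\theta]/(Q)$ by repeated squaring. Since $Q\ge2^{2L+1}$, each coordinate of the result is the residue of at most one fraction whose numerator and denominator have at most $L$ bits. Recover these fractions by rational reconstruction [17] and output the resulting element of $K$. The phase fails if some fraction does not exist. If $\operatorname{ht}f(a)\le L$, the output is $f(a)$.

---

*Step 1.* **set** Ex, Wit $:=\emptyset$ and $L:=1$

*Step 2.* **while** $EQ(H)$ returns a counterexample $(a,f(a))$ **do**

  *Step 2.1.* **if** Ex $=\emptyset$ **then** make $a$ the base point

  *Step 2.2.* **if** Phase 1 on $a$ fails at coordinate $i$ with current tuple $z$ **then** store $(z,a)$ in Wit with key $(i,z_i,a_i)$

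  *Step 2.3.* add $(a,f(a))$ to Ex

  *Step 2.4.* **if** $\operatorname{ht}f(a)>L$ **then set** $L:=2\operatorname{ht}f(a)$

*Step 3.* **return** $H$

FIGURE 1. Algorithm learning weighted formulas with equivalence queries

---

The algorithm is shown in Figure 1. Since $H$ vanishes outside $R$, every counterexample lies in $R$. Every counterexample after the first adds a key to Wit, enlarges the lattice generated by the vectors $\operatorname{vec}(a^j)$, or at least doubles $L$.

There are at most $n|A|^2$ keys. The lattice is generated by 0/1 vectors, so its covolume lies between 1 and $M^{M/2}$. An enlargement either raises the rank or at least halves the covolume. Hence there are $O(M^2\log M)$ enlargements. Finally, $L$ never exceeds twice the length of the longest counterexample. The number of rounds and the size of the circuit for $H$ are therefore polynomial. ■

The positive half of Theorem 2 follows from Lemma 1(4), the first half of Theorem 3, and Theorem 5.

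## 5. Appendix: Negative Learnability Results

From now on $N$ is the number of roots of unity in $K$, and $q=2N+3$. We begin with a counting argument in the style of Lovász [25], as used in [15].

**Lemma 9.** *If every matrix defined in $\Sigma$-Form$(\Gamma\cup\{=\})$ satisfies (3), then $\Gamma$ has a Mal'tsev permutation with parameter $N$.*

**Proof.** Let $X=(X_1,\dots,X_n)$, with $n=2|A|^2$, list the arguments of $\pi$ in (2), and let $X'$ list their required images. The hypothesis gives $f^\otimes(X)=f^\otimes(X')$ for every definable $n$-ary function $f$.

Take variables $Z_1,\dots,Z_n$ and $Y_c$ for $c\in A^q$, all ranging over $A^q$. Consider the condition that $c\mapsto Y_c$ is a permutation which leaves $\Gamma$ invariant and sends each $X_i$ to $Z_i$. Whether it holds depends only on the values $\alpha^\otimes(Z,Y)$, where $\alpha$ runs through the finitely many atoms over $\Gamma\cup\{=\}$ in these variables. By interpolation, its indicator is a polynomial in these values. Thus it is a linear combination of functions $g^\otimes$, with each $g$ a product of atoms.

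Now sum over $Y$. The number of permutations that leave $\Gamma$ invariant and send $X$ to $Z$ is a linear combination of values $f^\otimes(Z)$ with $f$ definable. This number is positive at $Z=X$, and hence at $Z=X'$. ■

Identity (3) says that if $f_{00},f_{01},f_{10}$ are nonzero, then the *cross ratio* $f_{00}f_{11}/(f_{01}f_{10})$ is a root of unity. A Mal'tsev permutation with any parameter guarantees this. By Lemma 9, it therefore suffices to consider the parameter $N$.

Suppose, until the end of the proof of Theorem 3, that $\Gamma$ has no Mal'tsev permutation. Fix a matrix $f(u,v)$, definable over $\Gamma\cup\{=\}$, with $f_{00}f_{01}f_{10}\ne0$ and a cross ratio that is zero or of infinite order. The nonzero values of $f$ generate a finitely generated abelian group. So there is a multiplicative map $\chi$ that sends this group to integer powers of 2 and does not send the cross ratio to 1. The matrix $M=\chi\circ f$ is nonnegative and rational. Its rows $u_0$ and $u_1$ are neither orthogonal nor linearly dependent.

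Call a basis *easy* if the functions defined by its $\Sigma$-formulas have circuits of size polynomial in the size of the formula. The next lemma adapts a theorem of Schapire [26].

**Lemma 10.** *If a class of formulas is polynomially predictable with membership queries, then its members have circuits of polynomial size.*

**Proof.** Fix a target of arity $n$, and take $\epsilon=1/4$. For each distribution, we can fix the learner's coins and labelled examples so that its prediction is correct with probability at least $3/4$. This also fixes the answers to its queries, and leaves a circuit of polynomial size.

By the minimax theorem, some distribution on circuits of this size is correct with probability at least $3/4$ at every input. By the Chernoff bound, the bitwise majority of some $O(n)$ of these circuits is correct on all of $A^n$. ■

**Lemma 11.** *An easy basis $\Delta$ remains easy when any one of the following is added:*

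1. *equality, a singleton, a constant, or a function defined in $\Sigma$-Form$(\Delta)$;*
2. *$\xi\circ F$, where $F\in\Delta$ and $\xi$ is a $K$-valued multiplicative map on the monoid generated by 0 and the values of $F$.*

**Proof.** Put the formula in prenex form. An equality involving a summed variable is removed by substitution. A summed variable constrained by a singleton is made free, and its value is wired into the circuit. Equalities and singletons on free variables are tested by the circuit. Constants are multiplied in, and definable functions are replaced by their definitions. This proves 1.

Part 2 is the usual interpolation argument (compare [8, Lemma 1]). Let $\Phi$ contain $t$ atoms $\xi\circ F$. Let $c_1,\dots,c_s$ be the distinct nonzero products of $t$ values of $F$; their number is polynomial in $t$. Grouping assignments by this product gives $\Phi(x)=\sum_j\xi(c_j)w_j(x)$, where $w_j(x)$ sums the products of the other atoms.

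Replacing $\xi\circ F$ by $F^l$ gives a formula over $\Delta$ with value $\sum_jc_j^lw_j(x)$. These values, for $l=1,\dots,s$, determine the $w_j(x)$ through a nonsingular Vandermonde system. The system can be solved in polynomial time over the fixed field $K$. ■

Hardness of #CSP$(\Gamma)$ does not by itself contradict easiness, because the circuit may depend on the formula. We need formulas that are hard as functions of their free variables.

**Proof** (of Theorem 2, second half)**.** If $\Sigma$-Form$(\Gamma)$ is predictable, then $\Gamma$ is easy by Lemma 10. We enlarge it by finitely many applications of Lemma 11, treating a block of row variables as one variable. Note that we may add the indicator of $\{F=1\}$ for any available $F$ with values in $[0,1]$, because the indicator of 1 is multiplicative on $[0,1]$.

First add $M$, its Gram matrix $G=MM^{\mathsf T}$, and
$$C(u,u')=G(u,u')^2\,G(u,u)^{-1}\,G(u',u')^{-1}.$$
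The values of $C$ lie in $[0,1]$, and $C(u,u')=1$ exactly when the two rows of $M$ are nonzero and parallel. Let $\gamma=C(\alpha,\beta)$ be the largest value below 1. It is positive, since $0<C(u_0,u_1)<1$.

Let $V_0$ and $V_1$ be the sets of nonzero rows parallel to $\alpha$ and to $\beta$. Their indicators are available from $C(\cdot,\alpha)$ and $C(\cdot,\beta)$. The function $C(u,\alpha)C(u,\beta)/\gamma$ equals 1 on $V=V_0\cup V_1$ and is at most $\gamma$ elsewhere. So we may also add the indicator of $V$, and restrict all variables to $V$.

Write $\hat u=i$ for $u\in V_i$. On $V$ we have
$$C(u,\alpha)=\gamma^{\hat u},\qquad C(u,\alpha)\,C(u',\alpha)\,C(u,u')^{-1}=(\gamma^2)^{\hat u\hat u'}.$$
By Lemma 11(2), we may add $t^{\hat u}$ and $t^{\hat u\hat u'}$ for any positive rational $t$. Together with constants, these give the weight $w(u)=1/|V_{\hat u}|$ and the function $2^{-P(\hat u,\hat u',\hat u'')}$, where
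$$P(x,y,z)=xy+(3-2x-2y)(1-z).$$
On $\{0,1\}^3$, $P$ is nonnegative and vanishes exactly when $z=1-xy$. We may therefore add the relation $\hat u''=\mathrm{NAND}(\hat u,\hat u')$.

Now take any NAND circuit $B(x,y)$. Introduce a variable for each input and each gate, impose the NAND relation at each gate, and require the output to lie in $V_1$. Sum over all variables except those for $x$, with weight $w$ on each. When the bits of $x$ are encoded by $\alpha$ and $\beta$, this formula has value $|\{y:B(x,y)=1\}|$. Its size is polynomial in that of $B$. Since the enlarged basis is easy, every #P function has circuits of polynomial size. ■

**Proof** (of Theorem 3, second half)**.** Suppose that every function defined in $\Sigma$-Form$(\Gamma)$ has degree at most $D$. The same then holds over $\Gamma\cup\{=\}$: after substitution, equalities only restrict the support.

Put $a_v=f(u_0,v)$ and $b_v=f(u_1,v)$, and fix $\ell>D$. For $j\ge1$, consider the definable function $\sum_v\prod_{i=0}^\ell f(x_i,v)^j$. Set $x_0=u_0$ and let the other blocks range over $\{u_0,u_1\}$. When $k$ of them equal $u_1$, the value is
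$$s_k=\sum_v\big(a_v^{\ell+1-k}\,b_v^k\big)^j.$$
If all $s_k$ are nonzero, the alternating product over these $2^\ell$ points is 1, since every factor of arity at most $D$ misses one of the blocks $x_1,\dots,x_\ell$. In all cases, therefore,
$$\Big(\prod_ks_k\Big)\Big(\prod_{k\text{ even}}s_k^{\binom\ell k}-\prod_{k\text{ odd}}s_k^{\binom\ell k}\Big)=0.$$

The left side expands into an integer combination of $j$th powers of products of values of $f$. It vanishes for every $j\ge1$, so by the Vandermonde determinant each nonzero base has coefficient zero. The identity thus remains true when $c\mapsto c^j$ is replaced by any multiplicative map. Use $c\mapsto\chi(c)^t$ for real $t$, still sending 0 to 0. The resulting sums $s_k(t)$ are positive, so
$$\sum_{k=0}^\ell(-1)^k\binom\ell k\log s_k(t)=0\qquad\text{for all real }t. \tag{5}$$

If $a_v\ne0=b_v$ for some $v$, then $s_0(0)>s_1(0)=\dots=s_\ell(0)$, contradicting (5).

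Otherwise choose $v$ uniformly with $a_v\ne0$, and put $X=\log\chi(a_v)$ and $Y=\log\chi(b_v/a_v)$. The random variable $Y$ is not constant, by the choice of $\chi$. The $\ell$th derivative of $\log s_k$ at 0 is the $\ell$th cumulant of $(\ell+1)X+kY$. This is a polynomial in $k$ of degree at most $\ell$, whose coefficient of $k^\ell$ is the $\ell$th cumulant of $Y$. By (5), that cumulant is zero.

This holds for every $\ell>D$, so the real-analytic function $\log\mathbb E\,e^{tY}$ is a polynomial. But it is strictly convex and grows at most linearly, a contradiction. ■

**Proof** (of Corollary 1)**.** Let $\Gamma'$ consist of $\Gamma$ and all unary relations. The Mal'tsev permutations of $\Gamma'$ are exactly the conservative ones of $\Gamma$.

Every function defined in $\Pi\Sigma_{\rm r}$-Form$(\Gamma)$ is defined in $\Pi\Sigma$-Form$(\Gamma')$. The translation may lengthen the formula, but the bound in Theorem 5 does not involve its size. This gives the first assertion.

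If $\Sigma_{\rm r}$-Form$(\Gamma)$ is predictable, its members have small circuits by Lemma 10. Then $\Gamma'$ is easy, since unary relations on summed variables can be absorbed into the quantifiers and those on free variables can be tested. The proof of the second half of Theorem 2 now applies to $\Gamma'$. ■

**Proof** (of Corollary 2)**.** By Theorem 2, it suffices to show that #CSP$(\Gamma)$ is tractable when $\Gamma$ has a Mal'tsev permutation and #P-hard when it has none.

If there is none, the symmetric nonnegative matrix $G$ above has a nonsingular $2\times2$ principal submatrix with positive entries. The partition function of such a matrix is #P-hard [7]. It reduces to #CSP$(\Gamma)$, because the steps of Lemma 11 used to obtain $G$ are uniform and introduce no free variables.

For the converse, consider the $\Sigma$-definable functions $g$, viewed as matrices whose columns are indexed by the last variable. Cai and Chen [8] prove tractability under three conditions.

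1. One Mal'tsev operation preserves all the relations $\operatorname{supp}g$ and $\Omega_g$.
2. For two row prefixes of equal length, the sets of $\Omega_g$-classes into which they extend are equal or disjoint.
3. After purification, any two rows have disjoint supports or proportional moduli. In the latter case they are linearly dependent, or orthogonal on each level set of the modulus.

Suppose that $\Gamma$ has a Mal'tsev permutation. Condition 1 follows from Lemmas 1 and 2.

For condition 2, the relation "the prefix $x$ extends to a row in the class of $u$" is a projection of $\Omega_g$, so it is preserved by $m$. If it contains $(x,u')$, $(x,u)$ and $(x',u)$, then it contains $(x',u')$, as required.

Purification applies a multiplicative map to the values and rescales, so a purified function $g$ is still invariant. By (3), two rows whose supports meet have proportional moduli. If they are linearly independent, so are the corresponding rows of $g|g|^j$, for every $j\ge0$. By Lemma 2 these rows are orthogonal for every $j$. The Vandermonde determinant then gives orthogonality on each level set, which is condition 3. ■
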